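# Tractable Inference with Kolmogorov–Arnold Networks beyond Polynomial Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toscano, Ranftl, Gao, Wang and Karniadakis reduced the moments of a Kolmogorov–Arnold network to one-dimensional integrals, assuming polynomial activations, a polynomial observable and independent inputs. We remove all three assumptions and determine which activations remain tractable. For networks of fixed depth with bounded leaves and bounded row sums, a deterministic algorithm finds a sum of products of univariate functions within $L^2$ distance $\varepsilon$. The number of products is independent of the dimension and the widths. It is $O(\varepsilon^{-2})$ for entire activations, polynomial in $1/\varepsilon$ for real-analytic activations, and finite for continuous ones. Only one-dimensional integrals are needed whenever the input law is a smooth decomposable probabilistic circuit. Conversely, for every structured-decomposable format, polynomial size forces real analyticity, an exponent independent of the row sums forces entire activations, and polylogarithmic dependence on $1/\varepsilon$ forces polynomials.

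## 1. Introduction

Kolmogorov–Arnold networks (KANs) build multivariate functions from sums and trainable univariate maps [2]. When such a network $f$ replaces a simulation, one often needs integrals $\mathbb E[h(f)]$ over $D$ uncertain inputs. The main theorem of Toscano et al. [1, Theorem 1] reduces these integrals to one-dimensional moments of the innermost functions, called leaves. It requires polynomial activations, a polynomial observable $h$ and a product law.

Their proof expands the network into products of univariate functions. At depth $L$, width $Q$ and degree $P$, they bound the number of products by
$$O\big(Q^{P+\dots+P^{L-1}}D^{P^L}\big).\tag{1}$$
They avoid applying $\tanh$ after a sum because it obstructs this expansion, and they leave correlated inputs for future work.

Exact moments are also available for compatible pairs of probabilistic circuits [3,4] and for deep polynomial chaos expansions [5]. A logistic output already makes exact expectation hard [3], which suggests allowing a controlled error.

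Several approximation results are relevant. Maurey's argument shortens any expansion with a bounded coefficient sum [6]. Dimension-free coefficient bounds are known for deep networks with entire activations [7] and for a single sigmoid [8]. For deep sigmoid networks, approximation layer by layer gives bounds exponential in a power of $\log(1/\varepsilon)$ that grows with depth [9]. For Lipschitz networks, Venturi et al. [10] obtain shallow approximations of size polynomial in the dimension at each fixed accuracy. These works do not give deterministic integration algorithms. The generator of Gopalan, Kane and Meka [11] integrates expansions with bounded coefficient sum deterministically, but it concerns independent inputs and uses slightly superpolynomially many points.

Our contributions are the following.

1. We extend the reduction to one-dimensional integrals to all continuous activations and observables, and to correlated inputs given by decomposable circuits. At accuracy $\varepsilon$, the count (1) is replaced by one independent of $D$ and $Q$.
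2. For real-analytic activations, including $\tanh$ and SiLU, we obtain deterministic cost polynomial in $1/\varepsilon$ at every fixed depth. The number of steps is nearly linear in the number of edges.
3. We prove matching converses that characterize polynomial, entire and real-analytic activations by the sizes of the representations they allow.

The characterization parallels the theory of functions that operate on Fourier transforms [12]. Our lower bounds concern rank, so they allow arbitrary factors and arbitrarily large coefficients.

## 2. From counting terms to bounding coefficients

Let $\xi_q=\sum_d\phi_{q,d}(x_d)$, and consider
$$f=\sum_{q=1}^Q w_q\cos(\pi\xi_q/2),\qquad \sum_q|w_q|\le B .$$
Each cosine is the average of two products of univariate functions of modulus one. Expanding $f^n$ gives up to $(2Q)^n$ such products, but the moduli of their coefficients sum to at most $B^n$. The corresponding sum for $e^f$ is at most $e^B$. Maurey's argument therefore approximates $e^f$ with $\lceil e^{2B}\varepsilon^{-2}\rceil$ products, whatever $D$ and $Q$ are.

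Two difficulties remain. First, the full expansion is too long to search. We shorten it after every arithmetic operation, using inner products that factor into one-dimensional integrals.

Second, the Taylor series of $\tanh$ need not converge on the range of $f$. We handle such activations by deforming the whole network with one complex parameter and truncating once in that parameter. This avoids the loss incurred by truncating each layer separately.

## 3. Method

### 3.1. The network class

The leaves $\phi_{q,d}$ are bounded, measurable and real, and are scaled so that $|\xi_q|\le1$. Fix a finite dictionary $\Sigma$ of continuous functions $\mathbb R\to\mathbb R$. A network of depth $L$ is given by
$$
z_i^{(1)}=\sum_{q=1}^Q\Phi_{i,q}(\xi_q),\qquad
z_i^{(\ell)}=\sum_j\sum_{\sigma\in\Sigma}w^{(\ell)}_{i,j,\sigma}\,\sigma\big(z_j^{(\ell-1)}\big)\quad(2\le\ell\le L).
$$
Its output is $F=z_1^{(L)}$. An observable $h$ is included in $\Sigma$ and treated as a last layer, so that $F=h(f)$.

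The first activations $\Phi_{i,q}$ are arbitrary real Lipschitz functions on $[-1,1]$. We measure them by
$$\|\Phi\|_*=\|\Phi\|_\infty+\big(\|\Phi\|_2\|\Phi'\|_2\big)^{1/2}.$$
This quantity is unchanged when the argument and its interval are rescaled together.

**Definition 1.** For $B\ge1$, the class $\mathcal K_{L,B}$ consists of the networks of depth $L$, with any dimension and any widths, in which every neuron satisfies
$$\sum_q\|\Phi_{i,q}\|_*\le B,\qquad \sum_{j,\sigma}|w^{(\ell)}_{i,j,\sigma}|\le B .$$

Let $S\ge2$ count the edges, including the leaves. Let $\Lambda\ge1$ bound every sum $\sum_q\|\Phi'_{i,q}\|_2$. Costs are stated in terms of
$$W=S\Lambda^2\log_2^8(S\Lambda).$$

### 3.2. Leaf moments under correlated inputs

Let $\rho$ be the input law. For a frequency $\omega\in\mathbb Z^Q$, put
$$
e_\omega(\mathbf x)=\prod_{d=1}^De_{\omega,d}(x_d),\qquad
e_{\omega,d}=\exp\Big(\frac{\mathrm i\pi}{2}\sum_q\omega_q\phi_{q,d}\Big),\qquad
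\mu(\omega)=\mathbb E_\rho[e_\omega].
$$
An *expansion* is a finite sum $\sum_jc_je_{\omega_j}$. Its *mass* is $\sum_j|c_j|$, which bounds its modulus everywhere. We have
$$e_\omega e_{\omega'}=e_{\omega+\omega'},\qquad \langle e_\omega,e_{\omega'}\rangle_{L^2(\rho)}=\mu(\omega-\omega').\tag{2}$$

For a product law, $\mu(\omega)$ is a product of $D$ one-dimensional integrals. More generally, suppose $\rho$ is a smooth decomposable probabilistic circuit. This means that it is built from univariate laws by mixing laws on the same coordinates and multiplying laws on disjoint coordinates. Replace each univariate law $\rho_v$ on coordinate $d$ by $\int e_{\omega,d}\,d\rho_v$. By linearity and Fubini's theorem, one forward pass then returns $\mu(\omega)$. This standard observation [4] covers mixtures of products, hidden Markov models and latent tree models.

A *step* means one elementary operation on numbers or frequencies, one evaluation of $\mu$, or one Fourier, Taylor or Chebyshev coefficient of a univariate activation.

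### 3.3. Propagation with compression

We first approximate the network by an arithmetic circuit whose inputs are functions $e_\omega$. We evaluate this circuit on expansions, keeping at most $N$ terms at each gate.

To shorten $u=\sum_jc_je_{\omega_j}$, with nonzero coefficients and mass $m$, put $v_j=m(c_j/|c_j|)e_{\omega_j}$. Starting from $r_0=0$, choose successively
$$
j_t\in\operatorname*{arg\,min}_j\|r_{t-1}+v_j-u\|_{L^2(\rho)},\qquad r_t=r_{t-1}+v_{j_t}-u.\tag{3}
$$
Then replace $u$ by $N^{-1}\sum_{t\le N}v_{j_t}$. By (2), every choice is determined by values of $\mu$.

Rule (3) is the greedy form of Maurey's argument due to Jones and Barron [6]. Reducing the number of products after each operation is the strategy of Beylkin and Mohlenkamp [13]. Here the mass never increases under compression, which gives a worst-case error bound through all the products.

## 4. Results

### 4.1. Tractable inference

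**Theorem 1 (Tractable propagation for general activations).** *Fix $\Sigma$, $L$ and $B$. Given $F\in\mathcal K_{L,B}$, any input law $\rho$ and $0<\varepsilon<1$, a deterministic algorithm finds an expansion $g=\sum_{j=1}^Nc_je_{\omega_j}$ with $\|F-g\|_{L^2(\rho)}\le\varepsilon$. In particular,*
$$\Big|\mathbb E_\rho[F]-\sum_{j=1}^Nc_j\,\mu(\omega_j)\Big|\le\varepsilon .$$

1. *If every $\sigma\in\Sigma$ is entire, then $N\le C\varepsilon^{-2}$ and the algorithm takes at most $CW\varepsilon^{-11}$ steps.*
2. *If every $\sigma\in\Sigma$ is real-analytic on $\mathbb R$, then $N\le C\varepsilon^{-c}$ and it takes at most $CW\varepsilon^{-c}$ steps.*
3. *For any continuous dictionary, $N\le C_\varepsilon$ and it takes at most $C_\varepsilon W$ steps.*

*The constants $C$ and $c$ depend only on $\Sigma,L,B$, and $C_\varepsilon$ also depends on $\varepsilon$. None depends on the dimension, the widths, the leaves or $\rho$.*

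The proof is in Appendix B. Part 1 includes the polynomial networks of [1] with bounded leaves, as well as sine, Gaussian and GELU activations. Part 2 includes $\tanh$, softplus, SiLU and Chebyshev polynomials composed with $\tanh$. Splines and ReLU are allowed in the first layer in both parts.

**Corollary 1.** *Let $\Sigma$ be real-analytic and $F,F'\in\mathcal K_{L,B}$.*

*(a) If $\rho$ is a product law, the single expansion $g$ satisfies, for every set $X$ of coordinates,*
$$\Big\|\mathbb E[F\mid \mathbf x_X]-\sum_jc_j\prod_{d\in X}e_{\omega_j,d}\prod_{d\notin X}\mathbb E[e_{\omega_j,d}]\Big\|_{L^2(\rho)}\le\varepsilon .$$

*(b) The normalizer $Z=\mathbb E_\rho[e^F]$ can be computed to relative error $\varepsilon$, and the mean of $F'$ under $e^F\rho/Z$ to additive error $\varepsilon$, in $CW\varepsilon^{-c}$ steps. Here $W$ refers to the two networks together.*

*Proof.* Conditional expectation is an $L^2$ contraction, which gives (a). For (b), add $t$, $t^2$ and $e^t$ to $\Sigma$. Both $e^F$ and
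$$F'e^F=\tfrac14\big[(F'+e^F)^2-(F'-e^F)^2\big]$$
need at most two further layers. Also $|F|,|F'|\le A$ for a constant $A=A(\Sigma,L,B)$, so $Z\ge e^{-A}$. Apply Theorem 1 to both functions and divide. ∎

### 4.2. Necessity of the regularity assumptions

The converse allows a much wider format than sums of products. The rank of $g$ across a coordinate set $X$ is the least $N$ such that
$$g=\sum_{j\le N}u_j(\mathbf x_X)v_j(\mathbf x_{X^c}).$$
For a binary tree with the coordinates at its leaves, take the largest such rank over the leaf sets of its subtrees. The *tree rank* of $g$ is the minimum of this number over all trees.

A sum of $N$ products has tree rank at most $N$. A structured-decomposable circuit with $N$ nodes has tree rank at most $N+1$. Indeed, for each subtree with leaf set $X$, its output is affine in the nodes whose scopes lie in $X$, with coefficients depending on $\mathbf x_{X^c}$. Tensor trains and hierarchical Tucker formats are special cases.

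**Theorem 2 (Converse).** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous. Consider the functions $\sigma(f)$, where $f\in\mathcal K_{1,B}$ has polynomial activations of degree at most three and the input is uniform on $[0,1]^D$. Suppose that for each $B$ there are $C,c$ such that every such function is, for all $0<\varepsilon<1$, within $L^2$ distance $\varepsilon$ of a function of tree rank at most $C(S/\varepsilon)^c$. Then:*

1. *$\sigma$ is real-analytic on $\mathbb R$.*
2. *If $c$ can be chosen independently of $B$, then $\sigma$ is entire.*
3. *If the rank bound can be replaced by $CS^c\log^c(2/\varepsilon)$, then $\sigma$ is a polynomial.*

The proof is in Appendix C. Together with Theorem 1 and [1], it gives the following classification. Each bound is required for all $L$ and $B$. In the first row, the first activations are polynomials of bounded degree.

| Required tree rank | Possible exactly when $\Sigma$ is | Number of products achieved |
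|---|---|---|
| $CS^c\log^c(2/\varepsilon)$ | polynomial | $CS^c$, with no error [1] |
| $C(S/\varepsilon)^c$, with $c$ independent of $L,B$ | entire | $C\varepsilon^{-2}$ |
| $C(S/\varepsilon)^c$ | real-analytic | $C\varepsilon^{-c}$ |

**Remark 1.** The exponent $2$ is optimal for dimension-free sums of products. With independent random signs, $n^{-1}\sum_{i\le n}x_iy_i$ belongs to $\mathcal K_{1,5}$ by polarization. Its kernel across the split between $x$ and $y$ has $n$ singular values equal to $1/n$. For $n=2N$, its distance from every sum of $N$ products is therefore at least $1/(2\sqrt N)$.

## 5. Summary

Polynomial activations are necessary for exact structured representations of polynomial size. Once an error $\varepsilon$ is allowed, real analyticity becomes the necessary and sufficient condition for polynomial size. In that case the size is independent of dimension and width, and the representation can be found deterministically from one-dimensional integrals under any smooth decomposable input circuit.

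Theorem 1 assumes bounded leaves and bounded row sums, which the exact identity of [1] does not need. Its constants grow rapidly with $L$ and $B$, and we claim no speed advantage over Monte Carlo for a single mean. Theorem 2 concerns structured formats and leaves open whether unstructured decomposable circuits can do better.

## References

[1] J. D. Toscano, S. Ranftl, Z. Gao, L.-L. Wang, G. E. Karniadakis, Tractable inference with Kolmogorov–Arnold networks, arXiv:2610.29909 (2026).

[2] Z. Liu et al., KAN: Kolmogorov–Arnold networks, ICLR (2025).

[3] P. Khosravi, Y. Choi, Y. Liang, A. Vergari, G. Van den Broeck, On tractable computation of expected predictions, NeurIPS (2019).

[4] A. Vergari, Y. Choi, A. Liu, S. Teso, G. Van den Broeck, A compositional atlas of tractable circuit operations for probabilistic inference, NeurIPS (2021).

[5] J. Exenberger, S. Ranftl, R. Peharz, Deep polynomial chaos expansion, arXiv:2507.21273 (2025).

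[6] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993).

[7] Y. Zhang, J. D. Lee, M. I. Jordan, $\ell_1$-regularized neural networks are improperly learnable in polynomial time, ICML (2016).

[8] S. Shalev-Shwartz, O. Shamir, K. Sridharan, Learning kernel-based halfspaces with the 0-1 loss, SIAM J. Comput. 40 (2011).

[9] S. Goel, A. Klivans, Eigenvalue decay implies polynomial-time learnability for neural networks, NeurIPS (2017).

[10] L. Venturi, S. Jelassi, T. Ozuch, J. Bruna, Depth separation beyond radial functions, J. Mach. Learn. Res. 23 (2022).

[11] P. Gopalan, D. Kane, R. Meka, Pseudorandomness via the discrete Fourier transform, SIAM J. Comput. 47 (2018).

[12] H. Helson, J.-P. Kahane, Y. Katznelson, W. Rudin, The functions which operate on Fourier transforms, Acta Math. 102 (1959).

[13] G. Beylkin, M. J. Mohlenkamp, Algorithms for numerical analysis in high dimensions, SIAM J. Sci. Comput. 26 (2005).

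[14] F. Carlson, Une inégalité, Ark. Mat. Astr. Fys. 25B (1934).

[15] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM (2013), Chapter 8.

[16] B. Sendov, On the theorem and constants of H. Whitney, Constr. Approx. 3 (1987).

[17] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006).

[18] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer (2016).

[19] A. A. Sherstov, The pattern matrix method, SIAM J. Comput. 40 (2011).

[20] S. Bova, F. Capelli, S. Mengel, F. Slivovsky, Knowledge compilation meets communication complexity, IJCAI (2016).

## Appendix A. Background

We use four classical results.

**Carlson's inequality [14].** For $b_j\ge0$,
$$\Big(\sum_{j\ge1}b_j\Big)^4\le\pi^2\sum_{j\ge1}b_j^2\sum_{j\ge1}j^2b_j^2 .$$

**Bernstein's theorems [15].** If $\sigma$ is real-analytic near a compact interval $J$, its Chebyshev partial sums converge geometrically and uniformly on some filled ellipse with foci at the endpoints of $J$. Conversely, suppose the best uniform error on $J$ by polynomials of degree $n$ is $O(r^{-n})$, with $r>1$. Then $\sigma|_J$ extends holomorphically to the interior of the ellipse with those foci whose semiaxes sum to $r|J|/2$.

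**The Whitney–Sendov inequality [16].** Write the central difference of order $n$ as
$$\Delta^n_\delta\sigma(t)=\sum_{\zeta\in\{\pm1\}^n}\zeta_1\cdots\zeta_n\,\sigma\Big(t+\frac\delta2\sum_i\zeta_i\Big).$$
For continuous $\sigma$, the best uniform error on $J$ by polynomials of degree $n-1$ is at most $6\sup|\Delta^n_\delta\sigma(t)|$. The supremum is over differences whose nodes all lie in $J$.

**Bounded-degree expanders [17].** There is an absolute constant $\kappa\ge1$ with the following property. For every $n$, there is a graph with at most $\kappa n$ vertices and at most $\kappa n$ edges in which every cut with at least a third of the vertices on each side contains a matching of $n$ edges. This follows because such a cut in an expander has linearly many edges, and the degree is bounded.

## Appendix B. General tractable moment propagation

### B.1. Compression through a circuit

Consider a circuit with inputs $e_\omega$, including $e_0=1$, and gates $au+bv$ and $uv$, where $a,b\in\mathbb C$. Define a *majorant* $m$ and an *error count* $p$ as follows. At inputs, $m=1$ and $p=0$. At gates,
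$$
\begin{aligned}
m(au+bv)&=|a|m(u)+|b|m(v), & p(au+bv)&=1+\max\{p(u),p(v)\},\\
m(uv)&=m(u)m(v), & p(uv)&=1+p(u)+p(v).
\end{aligned}
$$
The function at a gate $v$ is bounded in modulus by $m(v)$.

**Lemma 1.** *Suppose a circuit has $\nu\ge1$ gates, and its output has majorant $m$ and error count $p\ge1$. An expansion with at most $\lceil(2m/\varepsilon)^2\rceil$ terms, within $L^2(\rho)$ distance $\varepsilon$ of the output, can be found in $O\big(\nu(1+mp/\varepsilon)^8\big)$ steps.*

*Proof.* All norms are in $L^2(\rho)$. First apply (3) to an expansion $u$ with $n$ terms and mass $m_0>0$. With weights $|c_j|/m_0$, the average of the $v_j$ is $u$. Hence the average of $\|r_{t-1}+v_j-u\|^2$ equals
$$\|r_{t-1}\|^2+m_0^2-\|u\|^2 .$$
The minimum is no larger, so $\|r_N\|^2\le Nm_0^2$. The compressed expansion therefore has error at most $m_0/\sqrt N$ and mass at most $m_0$. Forming the Gram matrix and updating the numbers $\langle r_t,v_j\rangle$ takes $O(n^2+nN)$ steps.

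Now compress after each gate. We claim that the expansion $\tilde v$ stored at $v$ has mass at most $m(v)$ and satisfies
$$\|v-\tilde v\|\le m(v)p(v)/\sqrt N .$$
This holds at inputs. At a linear gate, the error before compression is at most $m(au+bv)\max\{p(u),p(v)\}/\sqrt N$. At a product gate it is at most
$$m(v)\|u-\tilde u\|+m(u)\|v-\tilde v\|\le m(uv)\big(p(u)+p(v)\big)/\sqrt N .$$
In both cases the mass is at most the majorant of the gate. Compression adds at most that majorant divided by $\sqrt N$, which proves the claim.

Take $N=\lceil(2mp/\varepsilon)^2\rceil$. Each gate compresses $O(N^2)$ terms in $O(N^4)$ steps, and the output error is at most $\varepsilon/2$. A last compression to $\lceil(2m/\varepsilon)^2\rceil$ terms adds at most $\varepsilon/2$. ∎

### B.2. Proof of Theorem 1

Constants may depend on $\Sigma,L,B$. We build a circuit within uniform distance $\varepsilon/2$ of $F$, and then apply Lemma 1 with accuracy $\varepsilon/2$.

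**Step 1 (first layer).** Reflect a first activation $\Phi$ about $t=1$ and extend it with period $4$. Write $\Phi(t)=\sum_ja_je^{\mathrm i\pi jt/2}$. Parseval's identity gives
$$\sum_j|a_j|^2=\tfrac12\|\Phi\|_2^2,\qquad \sum_jj^2|a_j|^2=\tfrac{2}{\pi^2}\|\Phi'\|_2^2 .$$
Since $|a_{-j}|=|a_j|$, Carlson's inequality and Cauchy–Schwarz give, for integers $T\ge1$,
$$\sum_j|a_j|\le2\|\Phi\|_*,\qquad \sum_{|j|>T}|a_j|\le T^{-1/2}\|\Phi'\|_2 .$$
Truncating at $|j|\le T$ thus turns each $z_i^{(1)}$ into a real-valued expansion $y_i$. It has mass at most $2B$ and uniform error at most $\Lambda T^{-1/2}$.

**Step 2 (ranges and stability).** Let $G(y)$ be the output of layers $2,\dots,L$ on real inputs with $\|y\|_\infty\le2B$. By the row bounds and induction, all inputs and neurons lie in a fixed interval $I=[-A,A]$.

The same induction gives $G$ a modulus of continuity in $\|\cdot\|_\infty$ that is independent of the widths. In parts 1 and 2 this modulus is Lipschitz. Hence Step 1 changes the output by at most $\varepsilon/4$ with $T=O(\Lambda^2\varepsilon^{-2})$ in those parts, and with $T\le C_\varepsilon\Lambda^2$ in part 3.

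**Step 3 (circuit size).** Below, the later activations are replaced by polynomials of degree at most $n$, where $n\ge2$. They are evaluated either on numbers or on power series truncated at an order $k\le n$. Compute powers by repeated multiplication and long sums by balanced binary trees. This gives $\nu=O(ST+Sn^3)$ gates.

The first layer has $p=O(\log(ST))$. Each further layer raises the largest error count from $p$ to at most $np+O(n\log n+\log S)$. The output therefore has $p=O(n^L\log(ST))$.

In parts 1 and 2 we will have $n=O(\log(2/\varepsilon))$. If the output majorant is at most $m$, with $m\ge1$, Lemma 1 then gives
$$N=O(m^2\varepsilon^{-2}),\qquad \text{steps}=O(Wm^8\varepsilon^{-11}).\tag{4}$$
Here one factor $\varepsilon^{-1}$ absorbs the powers of $\log(2/\varepsilon)$. It remains to approximate $G$ within $\varepsilon/4$ while controlling $m$.

**Step 4 (continuous activations).** Approximate each $\sigma$ by a polynomial on $[-A-1,A+1]$. By uniform continuity and the row bounds, a sufficiently close approximation keeps every neuron within $\varepsilon/4$ of its original value. The required accuracy depends only on $\Sigma,L,B,\varepsilon$. Hence the degrees and the majorant are bounded in terms of these quantities alone. Step 3 and Lemma 1 prove part 3.

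**Step 5 (entire activations).** For $\sigma(z)=\sum_jb_jz^j$, put $\widehat\sigma(r)=\sum_j|b_j|r^j$. Define
$$m_1=2B,\qquad m_\ell=B\max_{\sigma\in\Sigma}\widehat\sigma(m_{\ell-1}).$$
Truncate every Taylor series at degree $n$. Layer $\ell$ then has majorant at most $m_\ell$, independently of $n$. The untruncated neurons obey the same bound in modulus.

On $|z|\le r$, the truncation error is at most $2^{-n}\widehat\sigma(2r)$. The activations are Lipschitz on the fixed ranges involved, so the output error is $O(2^{-n})$. Take $n=O(\log(2/\varepsilon))$. Then (4) with $m=O(1)$ proves part 1.

**Step 6 (a holomorphic deformation).** Now suppose the dictionary is real-analytic. Truncation in an auxiliary complex parameter is familiar from Barvinok's interpolation method [18]. We use it to deform the network into a polynomial network of fixed degree.

By Bernstein's theorem, there is a closed filled ellipse $U$ around $I$, near which every $\sigma$ is holomorphic, such that the Chebyshev partial sums satisfy
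$$\sup_U|\sigma-\sigma_{[n]}|\le C\theta^n,\qquad \theta<1 .$$
Choose $0<\tau\le1$ so that $U$ contains the closed complex $\tau$-neighborhood of $I$. Let $M\ge1$ bound every $|\sigma'|$ on $U$. Fix $\eta>0$ with
$$6\eta L(BM)^L\le\tau/2,$$
and then an integer $P\ge2$ with $C\theta^P\le\eta$ and $\theta^P\le1/4$. These choices are independent of $\varepsilon$.

For each $\sigma$, set $\psi_0=\sigma_{[P]}$ and $\psi_j=\sigma_{[(j+1)P]}-\sigma_{[jP]}$ for $j\ge1$. Then $\deg\psi_j\le(j+1)P$. On $U$ we have $|\psi_0-\sigma|\le\eta$ and $|\psi_j|\le5\eta4^{-j}$ for $j\ge1$. Define
$$\sigma(z;s)=\sum_{j\ge0}s^j\psi_j(z).$$
It follows that $\sigma(z;1)=\sigma(z)$, and that
$$|\sigma(z;s)-\sigma(z)|\le6\eta\qquad(z\in U,\ |s|\le2).$$

Replace every $\sigma$ by $\sigma(\cdot\,;s)$, and call the output $G(y;s)$. Let $d_\ell$ be the largest change of a neuron in layer $\ell$. Then $d_1=0$, and while the preceding neurons stay in the convex set $U$,
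$$d_\ell\le B(6\eta+Md_{\ell-1}).$$
By induction, $d_\ell\le6\eta L(BM)^L\le\tau/2$. All neurons therefore stay in the interior of $U$.

Consequently, $G(y;s)=\sum_jG_j(y)s^j$ is holomorphic for $|s|<2$ and bounded by $A+1$. Cauchy's estimates give
$$\Big|G(y)-\sum_{j\le k}G_j(y)\Big|\le(A+1)2^{-k}.\tag{5}$$
The coefficients $G_0,\dots,G_k$ are computed by running the network modulo $s^{k+1}$. Only $\psi_0,\dots,\psi_k$ enter. This is a circuit of the kind described in Step 3, with $n=(k+1)P$.

**Step 7 (majorant of the truncation).** Let $C_0\ge1$ bound all the $|\psi_j|$ on $U$. Since $U$ contains the disc $|z|\le\tau$, the coefficient of $z^i$ in $\psi_j$ has modulus at most $C_0\tau^{-i}$. In the notation of Step 5,
$$\widehat\psi_j(r)\le C_0(2r/\tau)^{(j+1)P}\qquad(r\ge1).$$
Define increasing constants $m_\ell$ and a small parameter $s_0$ by
$$m_1=2B,\qquad m_\ell=2BC_0(2m_{\ell-1}/\tau)^P,\qquad s_0=\tfrac12(2m_L/\tau)^{-P}.$$

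To a truncated series $z=\sum_{j\le k}z_js^j$ computed by the circuit, assign the number $[z]=\sum_{j\le k}m(z_j)s_0^j$. This number is subadditive and submultiplicative under truncated series arithmetic. It is at most $m_1$ in the first layer. Inductively,
$$\big[z_i^{(\ell)}\big]\le BC_0\sum_{j\ge0}s_0^j(2m_{\ell-1}/\tau)^{(j+1)P}\le m_\ell .$$
Hence $\sum_{j\le k}G_j$ has majorant at most $m_Ls_0^{-k}$.

Take $k=\lceil\log_2(4(A+1)/\varepsilon)\rceil$. The error in (5) is then at most $\varepsilon/4$, and the majorant is $O\big(\varepsilon^{-\log_2(1/s_0)}\big)$. Formula (4) proves part 2. ∎

## Appendix C. Lower bounds for decomposable representations

### C.1. Small tree rank forces small finite differences

Composing a function with a matrix of flat spectrum to obtain rank bounds is a technique from communication complexity [19]. Expanders are a standard way to handle every choice of tree [20]. We combine the two so as to isolate one finite difference of $\sigma$.

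**Lemma 2.** *There is an absolute constant $K\ge1$ with the following property. Let $R$ be a power of two, $n\ge1$ and $\lambda=B/(14\kappa R)$. Let $|t|\le B/2$ and $0<\delta\le\lambda/n$. There is $f\in\mathcal K_{1,B}$, with activations of degree at most three and $S=O(Rn^2)$, such that every $g\in L^2([0,1]^D)$ of tree rank at most $R^n/2$ satisfies*
$$|\Delta^n_\delta\sigma(t)|\le K^n\,\|\sigma(f)-g\|_2 .$$

*Proof.* **Step 1 (the network).** Divide $[0,1]$ into $R$ equal cells. Let $u_a$ equal $1$ on the left half of cell $a$, $-1$ on its right half, and $0$ elsewhere. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $R$. Put
$$\tilde u_a=\sum_bH_{ab}u_b,\qquad \gamma(x,y)=\sum_au_a(x)\tilde u_a(y),\qquad \chi=\mathbf 1_{[0,1/2]}.$$
Both $\tilde u_a$ and $\gamma$ take values in $\{\pm1\}$.

Take the graph $(V,E)$ of Appendix A, with one input coordinate for each vertex and each edge. Define
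$$f=t+\frac\delta2\sum_{e=\{v,w\}\in E}\chi(x_e)\,\gamma(x_v,x_w).$$
The polarization identity
$$abc=\frac98\sum_{\eta_1,\eta_2=\pm1}\eta_1\eta_2\Big(\frac{a+\eta_1b+\eta_2c}{3}\Big)^3$$
writes $f$ as a network with $4R|E|$ cubic branches and one constant branch. Every branch argument lies in $[-1,1]$. Since $\|\xi^3\|_*\le3$, the row sum is at most $|t|+7\kappa nR\delta\le B$. There are $O(n)$ coordinates, so $S=O(Rn^2)$.

**Step 2 (restriction).** Put $\varepsilon=\|\sigma(f)-g\|_2$, and take a tree attaining the tree rank of $g$. Some subtree contains between a third and two thirds of the vertex coordinates. Choose a matching of $n$ edges across the resulting cut.

With probability $2^{-|E|}$, the values $\chi(x_e)$ select exactly this matching. By Fubini's theorem, we can fix the edge coordinates within this event, and also fix the unmatched vertex coordinates, so that the remaining $L^2$ error is at most $2^{|E|/2}\varepsilon$. The restricted target is
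$$F_0(x,y)=\sigma\Big(t+\frac\delta2\sum_{i=1}^n\gamma(x_i,y_i)\Big),$$
where $x$ and $y$ lie on opposite sides of the cut. The restriction $g_0$ of $g$ has rank at most $R^n/2$ across this cut.

**Step 3 (a flat spectrum).** The functions $U_a(x)=R^{n/2}\prod_iu_{a_i}(x_i)$, for $a\in\{1,\dots,R\}^n$, are orthonormal. Conditional on the cells $a_i$ of $x_i$ and $b_i$ of $y_i$, the numbers $\gamma(x_i,y_i)=H_{a_ib_i}u_{a_i}(x_i)u_{b_i}(y_i)$ are independent uniform signs. Therefore
$$\langle F_0,U_a\otimes U_b\rangle=R^{-n}\,2^{-n}\Delta^n_\delta\sigma(t)\prod_iH_{a_ib_i}.$$
This matrix has $R^n$ singular values, all equal to $R^{-n/2}2^{-n}|\Delta^n_\delta\sigma(t)|$. The corresponding matrix of $g_0$ has rank at most $R^n/2$. Bessel's inequality and the Eckart–Young theorem give
$$2^{|E|/2}\varepsilon\ge\|F_0-g_0\|_2\ge2^{-n-1/2}|\Delta^n_\delta\sigma(t)| .$$
The lemma follows with $K=2^{2+\kappa/2}$. ∎

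### C.2. Proof of Theorem 2

**Part 1.** Fix $B$ and its constants $C,c$. Choose a power of two $R>(4K)^c$, and put $\varepsilon=(4K)^{-n}$. For the networks of Lemma 2, $C(S/\varepsilon)^c\le R^n/2$ once $n$ is large, uniformly in $t$ and $\delta$. Hence
$$|\Delta^n_\delta\sigma(t)|\le4^{-n}\qquad(|t|\le B/2,\ 0<\delta\le\lambda/n).$$

Let $J\subset[-B/2,B/2]$ be any interval of length $\lambda$. By the Whitney–Sendov inequality, polynomials of degree $n-1$ approximate $\sigma$ on $J$ within $6\cdot4^{-n}$. By Bernstein's converse theorem, $\sigma|_J$ extends holomorphically to an ellipse containing the disc with diameter $J$. Thus $\sigma$ is analytic on $(-B/2,B/2)$. Since $B$ is arbitrary, it is analytic on $\mathbb R$.

**Part 2.** If $c$ is independent of $B$, then $R$ can also be chosen independently of $B$. Hence $\lambda\to\infty$ as $B\to\infty$. Taking $J=[-\lambda/2,\lambda/2]$ shows that the Taylor series of $\sigma$ at zero has infinite radius of convergence and represents $\sigma$ on $\mathbb R$.

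**Part 3.** The hypothesis implies that of part 1, so $\sigma$ is real-analytic. Fix $B$ and an integer $n>c$. Let $R\to\infty$ through powers of two, with $\varepsilon=R^{-n-1}$ and $\delta=\lambda/n$.

Since $S=O(R)$, we eventually have $CS^c\log^c(2/\varepsilon)\le R^n/2$. As $\delta$ is a constant multiple of $1/R$, Lemma 2 gives
$$|\Delta^n_\delta\sigma(t)|=O(\delta^{n+1})\qquad(|t|\le B/2).$$
Dividing by $\delta^n$ and passing to the limit shows that $\sigma^{(n)}$ vanishes on this interval. By analyticity it vanishes on $\mathbb R$, so $\sigma$ is a polynomial. ∎
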